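# THE STATE COST OF A MEMORY BANK UNDER GAUSSIAN NOISE: A HYPERBOLIC PERIMETER LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selecting among gradient memories requires keeping all of them. We determine how much state this takes. A bank of recurrences $M_t=\lambda M_{t-1}+G_t$, with a conjugation-closed set of poles $\lambda$ in the open unit disc, is driven by white Gaussian noise. An arbitrary finite-state rule must reproduce it to a fixed relative mean-square error. The rule's clock, random seed and computation are free.

For every compact set of poles, the state needed per input entry is one plus the hyperbolic perimeter of the convex hull of the poles and the origin, up to factors depending only on the accuracy. For $N$ poles we also obtain the leading constant. The cost in nats is one quarter of the integral of the upper envelope of the frequency responses, each weighted by the fraction of its variance to be retained. This holds up to $N$ times a logarithmic remainder and a change in those fractions of at most the reciprocal input dimension.

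In particular, all exponential averages of length at most $\tau$ together cost $\Theta(\log\tau)$ bits per entry, the same order as the longest alone. For exponential averages, a second construction accepts arbitrary inputs. Given the running sum, each average costs one exponent and a number of bits per entry that depends only on the accuracy.

## 1 INTRODUCTION

An optimizer that chooses its memory length online has to keep every length it might choose. Anonymous (2027) selects among the polar factors of $N$ averages of $m\times r$ gradients and records a storage cost of $O(Nmr)$ real numbers. That count hides two effects. A long average needs more digits than a short one, and averages of the same stream have digits in common. We ask how many *bits* a bank needs, whatever algorithm maintains it.

Let a gradient with $n=mr$ entries arrive at each step. Attach a memory to each pole $\lambda$ of the open unit disc $\mathbb D$:

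$$G_t=S_t+\sigma Z_t,\qquad M_t(\lambda)=\lambda M_{t-1}(\lambda)+G_t,\qquad \tau(\lambda)=\frac1{1-|\lambda|^2}.\tag{1}$$

Here $M_0=0$ and the $Z_t$ are independent standard Gaussian vectors in $\mathbb R^n$. Poles in $[0,1)$ give unnormalized exponential moving averages (EMAs). Complex poles give the damped oscillators of higher-order filters and diagonal state-space models. Long memories matter when noise dominates, so until Section 4 we take $S_t=0$ and $\sigma=1$.

Two natural estimates of the cost disagree. An entry of $M_t(\lambda)$ has size $\sqrt\tau$, so a few bits describe it to fixed relative accuracy at one instant. An accumulator that registers increments of size one uses $\frac12\log_2\tau$ bits. The first estimate is too small even for one memory. The second, summed over a bank, can be much too large.

The correct quantity is the envelope integral

$$\mathcal L(\rho)=\int_0^{2\pi}\max_{\lambda\in\Lambda}\frac{\rho(\lambda)}{|e^{\mathrm i\theta}-\lambda|}\,\mathrm d\theta,\tag{2}$$

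where $\Lambda$ is the set of poles and $\rho(\lambda)$ is the fraction of the variance of $M_t(\lambda)$ to be retained. At each frequency, only the most demanding memory is charged.

**Contributions.** We show that (2) gives the order of the state cost for every compact bank at uniform accuracy (Theorem 2). For finite banks it gives the leading constant at every accuracy profile, up to the stated remainders (Theorem 3). The same law governs a single rational filter whose modes are all visible in its output (Corollary 4). The converse rests on a potential with a matrix-valued temperature, and the matching construction is a tree of modular counters. For EMAs we then remove the input model and bound the effect on spectral descent (Section 4).

**Relation to streaming lower bounds.** Braverman et al. (2020) prove that approximating the sum of $T$ random signs needs $\Omega(\log T)$ bits, with direct sums over independent streams. Braverman et al. (2024) extend this to several passes. The closest work is Wu et al. (2026, Lemma B.3). They bound the Fisher information that a finite state retains about a constant Gaussian mean, by telescoping over levels of Gaussian smoothing. Our Lemma B.1 is a matrix-valued relative of that argument. It also uses the accumulation of incremental distortions from Yang et al. (2016).

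These works concern one sum per stream, and we claim no novelty for the logarithmic cost of one memory. The question here is how the costs of *different memories of the same stream* combine. The answer is in general neither their sum nor their maximum.

**Filters and decayed sums.** Mullis & Roberts (1976) minimize roundoff noise over fixed-point linear realizations. Our converse covers all finite-state realizations. Jaeger (2002) bounds the recall of a recurrent network by its number of real units, and Cohen & Strauss (2003) study the storage of a decayed sum on worst-case streams. Benna & Fusi (2016) use chains of coarse variables with geometric time scales. Our construction combines modular integration and decimation (Hogenauer, 1981), subtractive dither (Schuchman, 1964), and the sharing of stages familiar from pruned Fourier transforms (Markel, 1971).

## 2 RETAINED VARIANCE AND THE GEOMETRY OF THE POLES

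Throughout, $c$ and $C$ are positive absolute constants and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *bank* is a nonempty compact set $\Lambda\subset\mathbb D$ closed under conjugation. Closure is no restriction, since $M_t(\bar\lambda)=\overline{M_t(\lambda)}$.

**Finite-state rules.** A rule with $W$ states starts from a fixed $U_0$ and computes

$$U_t=\Phi_t(U_{t-1},G_t,\omega)\in\{1,\dots,W\},\qquad \widehat M_t(\lambda)=\Psi_t(\lambda,U_t,\omega).$$

The measurable maps $\Phi_t,\Psi_t$ are arbitrary. The seed $\omega$ is independent of the input and can be read in full at every step. Entries may be encoded jointly.

A *profile* is a function $\rho:\Lambda\to(0,1)$ with $\rho(\bar\lambda)=\rho(\lambda)$. The rule *retains* $\rho$ if

$$\mathbb E\|\widehat M_t(\lambda)-M_t(\lambda)\|^2\le(1-\rho(\lambda))\,n\,\tau(\lambda)\qquad\text{for all }t\ge1,\ \lambda\in\Lambda.\tag{3}$$

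The quantity $n\tau(\lambda)$ is the stationary variance of the memory. Let $B_n(\rho)$ be the least value of $n^{-1}\ln W$ among rules that retain $\rho$. It is the state cost in nats per entry.

**The envelope.** Write $\mathcal L_\Lambda$ for (2) with $\rho\equiv1$. The mean-value property of $(1-\lambda z)^{-1}$ gives $\mathcal L_\Lambda\ge2\pi$. For an ordered list of poles, with repetitions allowed, put

$$g_i=1-|\lambda_i|,\qquad d_1=2,\quad d_i=\min_{k<i}|1-\lambda_i\bar\lambda_k|,\qquad h_i=\ln\frac{d_i}{g_i}\ge0.\tag{4}$$

Memory $i$ resembles an earlier memory on lags below $1/d_i$ and fades on lags above $1/g_i$. Thus $h_i$ counts the time scales on which it is new.

**Lemma 1 (Two descriptions of the envelope).**

*(a) Let $\mathrm{Per}(\Lambda)$ be the perimeter of the geodesic convex hull of $\Lambda\cup\{0\}$ in the Poincaré disc of curvature $-1$, with a segment counted twice. Then $|\mathcal L_\Lambda-\mathrm{Per}(\Lambda)|\le6\pi$.*

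*(b) For a list of $N$ poles with weights $1\ge\rho_1\ge\dots\ge\rho_N>0$,*

$$\Big|\mathcal L(\rho)-2\sum_i\rho_ih_i\Big|\le CN.$$

Appendix A gives the proof. When the weights are equal, part (b) holds for every ordering.

## 3 A LAW FOR ARBITRARY FINITE-STATE RULES

**Theorem 2 (Perimeter law).** *For every bank $\Lambda$, every $n\ge1$, and every constant profile $\rho\in(0,1)$,*

$$c\,\rho^3\,\mathcal L_\Lambda\le B_n(\rho)\le\frac{C}{(1-\rho)^2}\,\mathcal L_\Lambda.\tag{5}$$

The constants do not depend on the number of poles, which may be infinite, or on their distance from the unit circle. By Lemma 1, $\mathcal L_\Lambda$ may be replaced by $1+\mathrm{Per}(\Lambda)$.

**Theorem 3 (Leading constant at every profile).** *Let $\Lambda$ be a bank of $N$ poles and let $\rho\le1-\epsilon$ be a profile, where $\epsilon>0$. Put $\rho^+=\min\{1,\rho+1/n\}$ and $\mathcal E=N\ln(N\mathcal L_\Lambda/\epsilon)$. For every $n\ge1$,*

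$$\boxed{\ \tfrac14\mathcal L(\rho)-C\mathcal E\ \le\ B_n(\rho)\ \le\ \tfrac14\mathcal L(\rho^+)+C\mathcal E.\ }\tag{6}$$

For fixed $N$ and $\epsilon$, the remainder is doubly logarithmic in the longest memory, while $\mathcal L_\Lambda$ is logarithmic. If $n\ge\mathcal L_\Lambda$, then (6) reads $B_n(\rho)=\frac14\mathcal L(\rho)+O(\mathcal E)$. For $\rho\equiv1-\epsilon$, the two leading terms agree within the factor $1-\epsilon$ even for a scalar stream.

**The converse.** Conditional means of the memories evolve in two steps: fresh noise is added, and the result is projected onto the next state. We follow a log-sum-exp potential over the at most $W$ possible conditional means. Noise moves it by a log-determinant increment. Projection can undo only an amount proportional to the variance it discards. The potential smooths pole $i$ at a scale above $1/d_i$, so shared time scales are counted once. Pole $i$ then contributes about $\frac12\rho_ih_i$. Appendix B has the full argument.

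**The construction.** Each pole has a modular counter covering only its new time scales. It is fed, at a reduced rate, by the counter of a nearby pole. Longer memories are placed first, which makes the errors along every chain of counters summable. To retain a fraction $\rho(\lambda)$, we run pole $\lambda$ on about that fraction of the entries, using nested sets of entries. Appendix C gives the details.

**One output instead of many.** Reporting only a linear combination of the memories does not remove the cost. For distinct poles, put

$$\kappa_i=\prod_{k\ne i}\frac{|\lambda_i-\lambda_k|^2}{|1-\lambda_i\bar\lambda_k|^2}.$$

**Corollary 4 (A rational filter).** *Let $\Lambda=\{\lambda_1,\dots,\lambda_N\}$ be a bank and let $\sum_i|c_i|^2\tau(\lambda_i)=1$. Suppose that*

$$0<\epsilon<\kappa:=\min_i\kappa_i|c_i|^2\tau(\lambda_i).$$

*The least $n^{-1}\ln W$ that permits estimating $\sum_ic_iM_t(\lambda_i)$ with mean-square error at most $n\epsilon$ at all times lies between $\frac14(1-\epsilon/\kappa)\mathcal L_\Lambda-C\mathcal E$ and $\frac14\mathcal L_\Lambda+C\mathcal E$.*

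## 4 SPECTRAL MEMORIES IN THE PRESENCE OF A SIGNAL

EMA poles lie on one geodesic ray, so the shorter ones add nothing to the perimeter. This sharing has a counterpart for arbitrary inputs. The bank of Anonymous (2027) already contains the full-history memory, equivalently the running sum $V_t=\sum_{s\le t}G_s$. Every EMA can borrow its fine digits.

**Theorem 5 (Averages from a shared sum).** *Fix $\beta\in[0,1)$, $0<\epsilon\le2^{-7}$ and $q>0$. There is a randomized rule with read-only access to $(V_t,G_t)$ whose own state is one integer exponent and one of at most $(C/\epsilon)^n$ indices. For every deterministic input stream, it satisfies*

$$\mathbb E\widehat M_t=M_t(\beta),\qquad \mathbb E\|\widehat M_t-M_t(\beta)\|^2\le C\epsilon\max_{s\le t}\|M_s(\beta)\|^2+\frac{4nq^2}{\epsilon}.\tag{7}$$

Now let the signal path in (1) be deterministic, let $m\ge r$, and use the descent loss $\mathcal D(S,P)=\|S\|_*-\langle S,P\rangle$. Put $w_t=\sum_{s=0}^{t-1}\beta^s$ and $E_t=M_t(\beta)/w_t-S_t$. For the exact EMA, Anonymous (2027, eq. (20)) bounds the expected loss by

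$$\mathsf b_t=\sum_j\min\Big\{2s_j,\ \frac{\mathbb E\|E_tv_j\|^2+\mathbb E\|E_t^\top u_j\|^2}{s_j}\Big\},$$

where $(u_j,v_j,s_j)$ are the positive singular triples of $S_t$.

**Corollary 6 (Descent with a compressed bank).** *With $q=\epsilon\sigma$ in Theorem 5,*

$$\mathbb E\,\mathcal D\big(S_t,\mathrm{polar}(\beta\widehat M_{t-1}+G_t)\big)\le\mathsf b_t+\frac{C\sqrt{\epsilon r}}{w_t}\Big(\mathbb E\max_{s\le t}\|M_s(\beta)\|^2\Big)^{1/2}.\tag{8}$$

These candidates add the unmodified current gradient to a predictable offset. For $m>r$ they therefore meet the hypotheses of the selection oracle of Anonymous (2027, Theorem 3), once past random draws are included in the filtration. Each costs $O(\log(1/\epsilon))$ bits per entry, whatever its length. Appendix D proves both results.

**Polar outputs also need the state.** Return to pure noise and real poles. Suppose the state determines contractions $P_t$ with $\mathbb E\langle M_t,P_t\rangle\ge(1-\epsilon)\mathbb E\|M_t\|_*$ at all times. Appendix D shows that it then retains

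$$\rho=(1-\epsilon)^2\,\frac{m}{m+r+1}.\tag{9}$$

The lower bounds of Section 3 therefore apply even when only the spectral actions are reported.

## 5 EXAMPLES: WHEN MEMORIES SHARE THEIR DIGITS

| Poles | $\mathcal L_\Lambda$ |
|---|---|
| Any compact subset of $[0,\beta]$ containing $\beta$ | $2\ln T+O(1)$ |
| $\beta$ and $-\beta$ | $4\ln T+O(1)$ |
| $\beta\exp(\pm\mathrm iT^{-a})$, with $0\le a\le1$ | $(4-2a)\ln T+O(1)$ |
| $\beta\exp(\mathrm ik/T)$ for integers $-K\le k\le K$, with $K\le T$ | $\Theta(K+\ln T)$ |
| The circle of radius $\beta$ | $2\pi T$ |

Table 1: Envelope integrals for $\beta=1-1/T$, $T\ge2$. The first three rows follow from Lemma 1 and the last two directly from (2).

At small fixed error and large $T$, a fixed number of EMAs costs about one accumulator. The whole continuum costs a constant multiple of one. The conjugate pair in the third row costs about $2-a$ accumulators, although its linear state dimension is always two. The fourth row has the equally spaced frequencies used to initialize diagonal state-space models (Gu et al., 2022). Its cost is of order $K+\ln T$, whereas separate accumulators use order $K\ln T$.

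## 6 DISCUSSION AND CONCLUSION

Under white Gaussian noise, a bank pays once for each time scale and each frequency band resolved at that scale. The envelope integral adds up these charges, and the hyperbolic perimeter expresses them geometrically. For gradient averages, a choice of lengths changes the storage cost of the longest memory by only a constant factor.

The results measure persistent state and make no claim about running time. The constants are not optimized, so they do not predict savings for a few short memories. We do not determine the leading constant for dense banks, or close the gap between $\rho$ and $\rho^+$ in small dimension. For inputs other than white Gaussian noise, our upper bounds cover only nonnegative real poles.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by a language model. It has not been checked by a human referee or a proof assistant. It reports no experiments.

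## REFERENCES

Anonymous. Selecting spectral memory from the original gradient. Manuscript under review, 2027.

M. K. Benna and S. Fusi. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 19, 2016.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

E. Cohen and M. Strauss. Maintaining time-decaying stream aggregates. In *PODS*, 2003.

A. Gu, A. Gupta, K. Goel, and C. Ré. On the parameterization and initialization of diagonal state space models. In *NeurIPS*, 2022.

E. Hogenauer. An economical class of digital filters for decimation and interpolation. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 29(2), 1981.

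H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

J. Markel. FFT pruning. *IEEE Transactions on Audio and Electroacoustics*, 19(4), 1971.

C. T. Mullis and R. A. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Transactions on Circuits and Systems*, 23(9), 1976.

L. A. Santaló. *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12(4), 1964.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. arXiv:1601.06224, 2016.

## A GEOMETRY OF THE ENVELOPE

*Proof of Lemma 1(a).* We use the hyperbolic Cauchy–Crofton formula (Santaló, 1976). A compact convex set containing the origin has perimeter $\int_0^{2\pi}\sinh p(\theta)\,\mathrm d\theta$. Here $p(\theta)$ is the distance from the origin to the supporting geodesic perpendicular to the ray of angle $\theta$.

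The Klein coordinate of $\lambda$ is $2\lambda/(1+|\lambda|^2)$. With $z=\lambda e^{-\mathrm i\theta}$, it follows that

$$\tanh p(\theta)=\max_{\lambda\in\Lambda}\frac{2(\operatorname{Re}z)_+}{1+|z|^2},\qquad \sinh p(\theta)=\max_{\lambda\in\Lambda}\frac{2(\operatorname{Re}z)_+}{|1-z|\,|1+z|}.$$

If $\operatorname{Re}z\ge0$, then $|1+z|\ge1$ and $\big|2\operatorname{Re}z-|1+z|\big|\le3|1-z|$. Otherwise $|1-z|\ge1$. In both cases the last fraction is within $3$ of $1/|1-z|$. Maximize and integrate. □

*Proof of Lemma 1(b).* For one pole, write $g=1-|\lambda|$, $x=|e^{\mathrm i\theta}-\lambda|$ and $\varphi=\theta-\arg\lambda\in[-\pi,\pi]$. For $g\le d\le2$,

$$\int_{x\le d}\frac{\mathrm d\theta}{x}=2\ln\frac dg+O(1),\qquad |\{x\le d\}|\le Cd,\qquad \int_{x>d}\frac{\mathrm d\theta}{x^2}\le\frac Cd.\tag{A.1}$$

The last two bounds follow from

$$|1-ae^{\mathrm i\varphi}|\ge\tfrac12|1-e^{\mathrm i\varphi}|\ge|\varphi|/\pi\qquad(0\le a\le1).\tag{A.2}$$

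For the first we may assume $g<1/2$ and $d\le1$, since the remaining ranges contribute $O(1)$. Then $x^2=g^2+y^2$ with $y=2\sqrt{|\lambda|}\sin(\varphi/2)$, and $\mathrm d\varphi=(1+O(g+y^2))\,\mathrm dy$. The integral is $2\operatorname{arccosh}(d/g)+O(1)$.

Now write $\mathcal L(\rho)=\sum_iJ_i$, where

$$J_i=\int\Big(\frac{\rho_i}{x_i}-\max_{k<i}\frac{\rho_k}{x_k}\Big)_+\mathrm d\theta.$$

If $k$ attains $d_i$, then $x_k\le x_i+|\lambda_i-\lambda_k|\le x_i+d_i$ and $\rho_k\ge\rho_i$. So the integrand is at most $\rho_i\min\{1/x_i,d_i/x_i^2\}$, which also holds for $i=1$. By (A.1), $J_i\le2\rho_ih_i+C$.

Conversely, $d_i\le|1-\lambda_i\bar\lambda_k|\le x_i+x_k$ for all $k<i$. On $\{x_i\le d_i/2\}$ the integrand is therefore at least $\rho_i/x_i-2/d_i$. If $d_i\ge2g_i$, then (A.1) gives $J_i\ge2\rho_ih_i-C$. Otherwise $h_i\le\ln2$ and the same bound is trivial. □

**Lemma A.1 (Counting scales).** *For $l\ge0$, let $R_l$ be a maximal $2^{-l}$-separated subset of $\{\lambda\in\Lambda:1-|\lambda|\le2^{-l}\}$. Then $c\mathcal L_\Lambda\le\sum_l|R_l|\le C\mathcal L_\Lambda$.*

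*Proof.* Put $x(\theta)=\operatorname{dist}(e^{\mathrm i\theta},\Lambda)\le2$. If $x\le2^{-l}$, then $e^{\mathrm i\theta}$ is within $2^{1-l}$ of $R_l$. Hence $|\{x\le2^{-l}\}|\le C2^{-l}|R_l|$.

Each $\lambda\in R_l$ is within $2^{1-l}$ of every point of an arc of length $2^{1-l}$. By separation these arcs have bounded overlap. Hence $|\{x\le2^{1-l}\}|\ge c2^{-l}|R_l|$.

Finally, $1/x$ is comparable to $\sum_{l\ge-1}2^l\mathbf 1\{x\le2^{-l}\}$, and $|R_0|\ge1$. Integrate. □

## B A MATRIX-TEMPERATURE POTENTIAL AND THE CONVERSE

Fix a rule and a finite list of poles, with repetitions allowed. Put

$$\tau_i=\tau(\lambda_i),\qquad A=\operatorname{diag}(\lambda_i),\qquad v_j=(\lambda_i^j)_i,\qquad K_j=\sum_{s=0}^{j-1}v_sv_s^*.$$

Let $\mathbf M_t$ be the matrix with rows $M_t(\lambda_i)$, and define

$$X_t=\mathbb E[\mathbf M_t\mid U_t,\omega],\qquad Y_t=\mathbb E[\mathbf M_t\mid U_{t-1},G_t,\omega]=AX_{t-1}+v_0G_t^\top.$$

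Then $X_t=\mathbb E[Y_t\mid U_t,\omega]$. Let $\xi_{t,i}$ be row $i$ of $\xi_t=Y_t-X_t$, and let $D_t=\mathbb E(\mathbf M_t-X_t)(\mathbf M_t-X_t)^*$. Orthogonality of conditional expectations gives

$$D_t=AD_{t-1}A^*+\mathbb E\xi_t\xi_t^*,\qquad D_0=0.\tag{B.1}$$

Thus $\sum_{t\le T}\mathbb E\|\xi_{t,i}\|^2=(D_T)_{ii}+\tau_i^{-1}\sum_{t<T}(D_t)_{ii}$. Conditional means minimize squared error, so (3) implies

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|\xi_{t,i}\|^2\le n(1-\rho_i).\tag{B.2}$$

The lower bounds use (3) only through (B.2).

**Lemma B.1 (Potential inequality).** *Assume (B.2). Let $\Sigma_j$ be Hermitian with $\Sigma_{j+1}\succeq\Sigma_j+v_jv_j^*$. Let $\Delta_j=\operatorname{diag}(\Delta_{j,i})$ satisfy $0\prec\Delta_j\preceq\Sigma_j$. For every $J$,*

$$\frac{2\ln W}{n}\ge\sum_{j=0}^{J-1}\Big[\ln(1+v_j^*\Sigma_j^{-1}v_j)-\sum_i\frac{(1-\rho_i)|\lambda_i|^{2j}}{\Delta_{j,i}}\Big].\tag{B.3}$$

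*Proof.* Condition on $\omega$ and fix $t\ge J$. The values of $X_t$ form a deterministic set $\mathcal X$ of size at most $W$. Define

$$\|x\|_j^2=\operatorname{tr}(x^*\Sigma_j^{-1}x),\qquad F_j(x)=\ln\sum_{x'\in\mathcal X}\exp\big(-\tfrac12\|x-x'\|_j^2\big).$$

The function $F_j+\frac12\|\cdot\|_j^2$ is a log-sum-exp of real affine functions, hence convex. With $u=t-j$, conditional Jensen and orthogonality give

$$\mathbb EF_j(A^jX_u)\le\mathbb EF_j(A^jY_u)+\tfrac12\mathbb E\|A^j\xi_u\|_j^2.\tag{B.4}$$

For complex vectors $y,v$, a real standard Gaussian $Z$, and $a=v^*\Sigma^{-1}v$,

$$\begin{aligned}\mathbb E e^{-\frac12(y+Zv)^*\Sigma^{-1}(y+Zv)}&=(1+a)^{-1/2}\exp\Big(-\tfrac12y^*\Sigma^{-1}y+\frac{(\operatorname{Re}v^*\Sigma^{-1}y)^2}{2(1+a)}\Big)\\&\le(1+a)^{-1/2}\exp\big(-\tfrac12y^*(\Sigma+vv^*)^{-1}y\big).\end{aligned}$$

The inequality replaces the real part by the modulus and uses the Sherman–Morrison formula.

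Now $A^jY_u=A^{j+1}X_{u-1}+v_jG_u^\top$, and $G_u$ is independent of $X_{u-1}$. Move the expectation over $G_u$ inside the logarithm by Jensen, and apply the last display to each of the $n$ columns. This gives

$$\mathbb EF_j(A^jY_u)\le\mathbb EF_{j+1}(A^{j+1}X_{u-1})-\tfrac n2\ln(1+v_j^*\Sigma_j^{-1}v_j).\tag{B.5}$$

Sum (B.4) and (B.5) over $j<J$. Since $F_0(X_t)\ge0$, $F_J\le\ln W$ and $\Sigma_j^{-1}\preceq\Delta_j^{-1}$,

$$2\ln W\ge\sum_{j<J}\Big[n\ln(1+v_j^*\Sigma_j^{-1}v_j)-\sum_i\frac{|\lambda_i|^{2j}}{\Delta_{j,i}}\mathbb E\|\xi_{t-j,i}\|^2\Big].$$

Average over $\omega$ and over $J\le t\le T$. Let $T\to\infty$ and use (B.2). □

Both applications use one further observation. Let $R$ be a set of indices and let $s_i>0$. Suppose $(\Sigma_j)_{RR}\preceq(1+\gamma)\operatorname{diag}(s_i)_{i\in R}$ and $P:=\sum_{i\in R}|\lambda_i|^{2j}/s_i\le\gamma$. Then

$$\ln(1+v_j^*\Sigma_j^{-1}v_j)\ge\ln\Big(1+\frac P{1+\gamma}\Big)\ge(1-2\gamma)P.\tag{B.6}$$

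For the first inequality, restrict $v^*\Sigma^{-1}v=\max_x(2\operatorname{Re}x^*v-x^*\Sigma x)$ to vectors supported on $R$. The second uses $\ln(1+y)\ge y/(1+y)$.

*Proof of the lower bound in Theorem 3.* Order the poles by nonincreasing $\rho_i$. Put

$$\gamma=1/\mathcal L_\Lambda,\qquad\Gamma=4N^2/\gamma^2,\qquad\Sigma_j=\operatorname{diag}(\Gamma/d_i)+K_j,\qquad s_{j,i}=(\Sigma_j)_{ii}.$$

For $k<i$, summing a geometric series gives $|(K_j)_{ik}|\le2/d_i\le2s_{j,i}/\Gamma$. Also

$$|(K_j)_{ik}|\le\sum_{s<j}|\lambda_k|^s\le2\sum_{s<j}|\lambda_k|^{2s}\le2s_{j,k}.$$

Multiplying the two bounds yields $|(K_j)_{ik}|\le(\gamma/N)\sqrt{s_{j,i}s_{j,k}}$. Therefore

$$(1-\gamma)\operatorname{diag}(s_{j,i})\preceq\Sigma_j\preceq(1+\gamma)\operatorname{diag}(s_{j,i}).$$

Take the left side as $\Delta_j$, and put $p_{j,i}=|\lambda_i|^{2j}/s_{j,i}$. We have $\sum_ip_{j,i}\le2N/\Gamma\le\gamma$. By (B.6), the bracket in (B.3) is at least $\sum_i(\rho_i-4\gamma)p_{j,i}$.

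Since $1+p_{j,i}=s_{j+1,i}/s_{j,i}$ and $p_{j,i}\le1$, the sum $\sum_{j\ge0}p_{j,i}$ lies between $\ell_i$ and $2\ell_i$, where $\ell_i=\ln(1+\tau_id_i/\Gamma)$. From $1/(2g_i)\le\tau_i\le1/g_i$ we get $h_i-\ln(2\Gamma)\le\ell_i\le h_i+1$. Letting $J\to\infty$,

$$\frac{2\ln W}n\ge\sum_i\rho_ih_i-N\ln(2\Gamma)-8\gamma\sum_i(h_i+1).$$

By Lemma 1(b), the first sum is at least $\frac12\mathcal L(\rho)-CN$ and the last term is at most $CN$. □

*Proof of the lower bound in Theorem 2.* Take as the list the disjoint union of the sets $R_l$ of Lemma A.1. It is finite because $\Lambda$ is compact. Put $\gamma=\rho/260$ and $x_{j,l}=(j+1)2^{-l}$. With $\Gamma$ chosen below, set

$$\Delta_{j,i}=\Gamma2^l(1+x_{j,l})^3\quad(i\in R_l),\qquad\Sigma_j=\Delta_j+K_j.$$

We first prove an estimate of large-sieve type. Let $f$ be a polynomial of degree at most $j$ whose coefficient vector has norm one. Put $a=2^{-l-1}/(1+x_{j,l})$. The open discs of radius $a$ about the points of $R_l$ are disjoint and lie in $\{1-2^{1-l}\le|z|\le1+a\}$. This region has area at most $C2^{-l}$. On each of its centered circles, the mean of $|f|^2$ is at most $(1+a)^{2j}\le e$. Subharmonicity gives

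$$\sum_{\lambda\in R_l}|f(\lambda)|^2\le Ca^{-2}2^{-l}\le C2^l(1+x_{j,l})^2.$$

Equivalently, the $R_l$ block of $K_{j+1}$ has at most this norm. The same block of $\Delta_j^{-1/2}K_{j+1}\Delta_j^{-1/2}$ therefore has norm at most $C/(\Gamma x_{j,l})$.

Call $i\in R_l$ *active* at $j$ if $x_{j,l}\ge\gamma$, and let $R$ be the active set. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Over the active levels this sum is at most $2C/(\Gamma\gamma)$. Choosing $\Gamma=2C/\gamma^2$ gives

$$(K_j+v_jv_j^*)_{RR}\preceq\gamma(\Delta_j)_{RR}.$$

Both hypotheses of (B.6) follow, with $s_i=\Delta_{j,i}$.

For $i\in R_l$, let $\pi_i=\sum_{j\ge0}|\lambda_i|^{2j}/\Delta_{j,i}<\infty$. For $j<2^l$ we have $|\lambda_i|^{2j}\ge1/16$ and $x_{j,l}\le1$, so $\pi_i\ge1/(128\Gamma)$. The terms in which $i$ is inactive total at most $\gamma/\Gamma\le128\gamma\pi_i$. Letting $J\to\infty$ in (B.3),

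$$\frac{2\ln W}n\ge\big[(1-2\gamma)(1-128\gamma)-(1-\rho)\big]\sum_i\pi_i\ge\frac\rho2\sum_i\pi_i\ge c\rho^3\sum_l|R_l|.$$

Apply Lemma A.1. □

*Proof of Corollary 4.* For the upper bound, use Theorem 3 to retain $1-\epsilon/N$ at every pole, and apply the triangle and Cauchy–Schwarz inequalities.

For the lower bound, (B.1) and the optimality of conditional means give

$$\sum_{j<t}\mathbb E\Big\|\sum_kc_k\lambda_k^j\,\xi_{t-j,k}\Big\|^2\le n\epsilon\qquad\text{for all }t.$$

Let $a_{i,J}$ be the squared distance of $(\lambda_i^j)_{j<J}$ from the span of the corresponding vectors of the other poles. Sum over $t\le T$, keeping only the terms with $j<J$ and $u=t-j\le T-J$. This yields

$$a_{i,J}|c_i|^2\sum_{u\le T-J}\mathbb E\|\xi_{u,i}\|^2\le Tn\epsilon.$$

For $J\ge N$, the number $a_{i,J}$ is a ratio of Gram determinants. As $J\to\infty$, the Gram matrix tends to $[(1-\lambda_i\bar\lambda_k)^{-1}]$, and Cauchy's determinant formula gives $a_{i,J}\to\kappa_i\tau_i$. Hence (B.2) holds with $\rho_i=1-\epsilon/\kappa$, and the lower bound of Theorem 3 applies. □

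## C A TREE OF MODULAR COUNTERS

**Proposition C.1 (One entry).** *Let $n=1$, let $\Lambda$ be a bank of $N$ poles, and let $0<\epsilon\le1/2$. Some rule retains $1-\epsilon$ at every pole with*

$$\ln W\le\tfrac14\mathcal L_\Lambda+CN\ln\frac{2+\mathcal L_\Lambda/N}{\epsilon}.$$

Sections C.1–C.3 prove the proposition.

### C.1 The tree

Add two real *anchors*

$$\mu_\pm=\pm\big(1-\min\{\tfrac12,\operatorname{dist}(\pm1,\Lambda)\}\big).$$

If an anchor is listed after $\Lambda$, its value of $h$ is at most $\ln4$. By Lemma 1(b), the anchors increase the envelope integral by at most $CN$.

Now list the anchors first. Follow them by the poles in the closed upper half-disc in order of nonincreasing modulus, placing the conjugate of each nonreal pole immediately after it. Use (4) for this list. Its members in the closed upper half-disc are the *nodes*. Write $\lambda_i=|\lambda_i|u_i$, where $u_i=e^{\mathrm i\theta_i}$ and $\theta_i\in[0,\pi]$, with $\theta_i=0$ if $\lambda_i=0$. Put $k_i=1$ for a real node and $k_i=2$ otherwise.

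For a nonreal node, comparison with the anchors gives

$$d_i\le2\min_\pm|1\mp\lambda_i|\le2|1-\lambda_i^2|.$$

Its conjugate has $d=\min\{d_i,|1-\lambda_i^2|\}\ge d_i/2$, and hence $h\ge h_i-\ln2$. By Lemma 1(b),

$$\sum_{\text{nodes}}k_ih_i\le\tfrac12\mathcal L_\Lambda+CN.\tag{C.1}$$

For a shift $\vartheta\in[0,1]$, the *cells* of level $l\ge0$ are the half-open intervals of the grid $\vartheta+2^{-l}\mathbb Z$. Node $i$ is *alive* at the levels $l\le l_i:=\lfloor\log_2(1/g_i)\rfloor$.

Let $b_i$ be the first level at which either $i$ is not alive or no earlier living node lies in the cell of $\theta_i$. If $b_i\ge1$, the *parent* $p$ of $i$ is the earliest node that is alive at level $b_i-1$ and lies in that level's cell of $\theta_i$. Then

$$b_p<b_i\le l_p+1,\qquad|\theta_i-\theta_p|\le2^{1-b_i}.\tag{C.2}$$

Both anchors have $b=0$. Put $H_i=l_i+2-b_i\ge1$. If $p$ is not an anchor, then $l_p\ge l_i$, and hence $H_p>H_i$.

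To choose $\vartheta$, draw it uniformly. For $i>1$, the minimum defining $d_i$ is attained at a node $k$, because reflecting a pole into the upper half-disc cannot increase $|1-\lambda_i\bar\lambda_k|$. We have $d_i\ge\max\{g_i,g_k\}$, and (A.2) gives $|\theta_i-\theta_k|\le\pi d_i$.

For $0\le l\le\log_2(1/d_i)$, both nodes are therefore alive at level $l$. The event $b_i\le l$ requires their cells at that level to differ, so it has probability at most $\pi d_i2^l$. Summing over $l$ gives $\mathbb Eb_i\ge\log_2(1/d_i)-2\pi$, which is trivial for $i=1$. Thus $\mathbb EH_i\ln2\le h_i+C$. By (C.1), we can fix a shift with

$$\ln2\sum_{\text{nodes}}k_iH_i\le\tfrac12\mathcal L_\Lambda+CN.\tag{C.3}$$

### C.2 The rule and its number of states

Let $\delta$ be the largest power of two not exceeding $c_0\epsilon$, where $c_0$ is a small absolute constant. For each node, define four powers of two:

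- The tolerance $\delta_i$ is the largest one not exceeding $\delta/H_i^2$.
- The period is $L_i=\max\{1,2^{b_i}\delta_i\}$.
- The mesh $q_i$ is the largest one not exceeding $\delta_i\sqrt{L_i}$.
- The modulus $Q_i$ is the smallest one that is at least $2^{(l_i+1)/2}$.

Give each node $i$ one extra child $o$, its *reader*. Set $u_o=u_i$, $b_o=l_i+1$ and $\delta_o=\delta$, and define $L_o$ and $q_o$ as above.

For every child $i$ of $p$, including the reader, $L_p$ divides $L_i$. Indeed, either $p$ is an anchor and $L_p=1$, or $b_p\le b_i$ and $\delta_p\le\delta_i$. Since $b_p,b_i\le l_p+1$, the ratios $Q_p/q_p$ and $Q_p/q_i$ are integers.

**Rounding.** With a fresh uniform $\zeta\in[0,1]$ from the seed, put

$$[x]_q=q\lfloor x/q+\zeta\rfloor+q(\tfrac12-\zeta).$$

Real and imaginary parts are rounded separately. Given all inputs and earlier dithers, the error $[x]_q-x$ is uniform on $[-q/2,q/2]$. All rounding errors are therefore symmetric, mutually independent, and independent of the inputs.

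**Updates.** Each node or reader $i$ divides time into consecutive blocks of length $L_i$. At the last time $t$ of a block $I$, it forms a number $y_i(I)$. Parents are processed before children.

If $b_i=0$, then $L_i=1$ and $y_i(I)=\bar u_i^{\,t}G_t$. Otherwise, just before the block begins, $i$ takes a rounded mark $[V_p]_{q_i}$ of its parent's counter $V_p$. During the block it keeps the register $x=V_p-\text{mark}$. If $|x|$ ever exceeds $\delta_i^{-2}\sqrt{L_i}$, the block *fails* and the register is replaced by a flag. Set

$$y_i(I)=(u_p\bar u_i)^t\,x\quad\text{if the block does not fail},\qquad y_i(I)=0\quad\text{otherwise}.$$

A node then adds $\hat z_i(I)=[y_i(I)]_{q_i}$ to its own counter $V_i$, which starts at zero. A real node keeps only the real part of $\hat z_i(I)$.

The reader of $\lambda_i$ instead updates

$$w\leftarrow\lambda_i^{L_o}w+u_i^t\,y_o(I),$$

starting from zero, and rounds $w$ to the nearest point of the square grid of mesh $\delta^2\sqrt{L_o}$. At $s$ steps after its last update, the rule outputs $\lambda_i^sw$ for $\lambda_i$ and the conjugate for $\bar\lambda_i$.

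**Counting states.** Only $V_i$ modulo $Q_i$ is stored. Each of its $k_i$ real coordinates lies in a coset of $q_i\mathbb Z$ determined by the seed and the time. Its cost in nats is

$$k_i\ln(Q_i/q_i)\le\tfrac12k_iH_i\ln2+C\ln(1/\delta_i).$$

The initial value of a register depends only on $V_p$ modulo $q_i$ and the seed. Afterwards it changes by increments computed within the current step. So the stored quantities suffice to run the rule.

The stored residue of $V_p$ and the seed also determine $x$ modulo $q_i$. A register therefore adds a factor of at most $C\delta_i^{-6}$ to the number of states.

For a reader, $\delta\le g_iL_o$ and $g_i(L_o-1)\le2\delta$. The first bound gives $1-|\lambda_i|^{L_o}\ge\delta/2$. Hence $|w|\le4\delta^{-3}\sqrt{L_o}$, and $w$ takes at most $C\delta^{-10}$ values. Altogether,

$$\ln W\le\tfrac12\ln2\sum_{\text{nodes}}k_iH_i+C\sum_{\text{nodes}}\ln(H_i/\delta).$$

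There are at most $N+2$ nodes. Inequality (C.3) and concavity of the logarithm give the state bound of Proposition C.1.

### C.3 Accuracy

Put $z_i(I)=\sum_{s\in I}\bar u_i^{\,s}G_s$. In this subsection $\|\cdot\|_2$ and $\|\cdot\|_4$ denote moment norms.

By induction down the tree, $y_i(I)$ and $\hat z_i(I)$ are odd functions of the following variables: the inputs in $I$, and the rounding errors made by $i$ and its ancestors for blocks contained in $I$. Indeed, the register equals a partial sum of the parent's increments minus the error of the mark. Failure is invariant under a joint change of sign. The errors $\hat z_i(I)-z_i(I)$ are thus centered and independent across blocks, and the same holds with $y_i$ in place of $\hat z_i$.

Let $\varepsilon_i=\sup_I\|\hat z_i(I)-z_i(I)\|_2/\sqrt{L_i}$, using $y_o$ for a reader. If $b_i=0$, then $\varepsilon_i\le\delta_i$.

Otherwise, suppose $\varepsilon_p\le1$. Let $x$ denote the register without truncation. It is a sum of independent centered terms of total variance at most $q_i^2+4L_i\le5L_i$. Kolmogorov's inequality bounds the failure probability by $5\delta_i^4$. At the end of the block,

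$$\|x\mathbf 1_{\text{no failure}}-z_p(I)\|_2\le\|x-z_p(I)\|_2+(5\delta_i^4)^{1/4}\|z_p(I)\|_4\le(\varepsilon_p+C\delta_i)\sqrt{L_i}.$$

By (C.2), the coefficients of $(u_p\bar u_i)^tz_p(I)$ and $z_i(I)$ differ by at most $(L_i-1)|\theta_i-\theta_p|\le2\delta_i$. The final rounding adds at most $\delta_i\sqrt{L_i}$. Taking a real part cannot increase the error when $z_i(I)$ is real. Therefore

$$\varepsilon_i\le\varepsilon_p+C\delta_i.$$

A chain of descendants consists of at most one anchor, then nodes with strictly decreasing $H$, then a reader. Its tolerances sum to at most $\delta(2+\sum_{H\ge1}H^{-2})\le4\delta$. For small $c_0$ the induction closes, and $\varepsilon_i\le C\delta$ everywhere.

Finally, consider the reader of $\lambda=|\lambda|u$, with period $L$ and $g=1-|\lambda|$. The coefficients of $u^tz_o(I)$ and $\sum_{s\in I}\lambda^{t-s}G_s$ differ by at most $g(L-1)\le2\delta$. The output has three sources of error:

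1. The independent centered block errors contribute variance at most $C\delta^2L/(1-|\lambda|^{2L})\le C\delta^2\tau(\lambda)$. Here we used $\sum_{s<L}|\lambda|^{2s}\ge(1-4\delta)L$.
2. The roundings of $w$ contribute at most $2\delta\sqrt L$ in absolute value, and $L\le2\tau(\lambda)$.
3. The unfinished block has variance at most $L-1\le4\delta\tau(\lambda)$.

The mean-square error is at most $C\delta\tau(\lambda)\le\epsilon\tau(\lambda)$. This proves Proposition C.1. □

### C.4 Profiles and infinite banks

*Proof of the upper bound in Theorem 3.* Put $\epsilon'=\min\{\epsilon,1/\mathcal L_\Lambda\}$ and $\rho'=\lceil n(\rho+\epsilon')\rceil/n\le1$. On entry $k\in\{1,\dots,n\}$, run Proposition C.1 with accuracy $\epsilon'$ for

$$\Lambda_k=\{\lambda:\rho'(\lambda)\ge k/n\},$$

and output zero for the other poles. An empty $\Lambda_k$ costs nothing. This rule retains $\rho'(1-\epsilon')\ge\rho$.

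Order the poles by nonincreasing $\rho$, so that every $\Lambda_k$ is an initial segment. Lemma 1(b) and $\rho'\le\rho^++\epsilon'$ give

$$\frac1n\sum_k\mathcal L_{\Lambda_k}\le2\sum_i\rho_i'h_i+CN\le\mathcal L(\rho^+)+\epsilon'\mathcal L_\Lambda+CN.$$

Here $\epsilon'\mathcal L_\Lambda\le1$, and each entry's remainder in Proposition C.1 is at most $C\mathcal E$. □

*Proof of the upper bound in Theorem 2.* Put $\epsilon=1-\rho$. Consider the layer of $\Lambda$ on which $2^{-l-1}<1-|\lambda|\le2^{-l}$. There $\tau$ is comparable to $2^l$, and any two poles satisfy

$$\sum_{s\ge0}|\lambda^s-\mu^s|^2\le|\lambda-\mu|^2\sum_{s\ge1}s^2(1-2^{-l-1})^{2s-2}\le C8^l|\lambda-\mu|^2.$$

The layer is covered by $|R_l|$ discs of radius $2^{-l}$. It therefore contains a conjugation-closed net of radius $c\sqrt\epsilon\,2^{-l}$ with at most $C|R_l|/\epsilon$ points. By Lemma A.1, the union of these nets has $N\le C\mathcal L_\Lambda/\epsilon$ points.

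On each entry, run Proposition C.1 for this union with accuracy $c\epsilon$. Answer a query $\lambda$ with the output for the nearest net point in its layer. For small $c$, (3) holds. Since $N\ln(2+\mathcal L_\Lambda/N)\le N+\mathcal L_\Lambda$, the cost per entry is at most $C\epsilon^{-1}\ln(2/\epsilon)\mathcal L_\Lambda\le C\epsilon^{-2}\mathcal L_\Lambda$. □

## D ARBITRARY INPUTS AND DESCENT LOSS

*Proof of Theorem 5.* The rule applies the decay rarely and in larger steps. Put $a=1-\beta$ and $b=\max\{a,\epsilon\}$. Let $\chi_t$ be independent Bernoulli variables with mean $a/b$.

Keep a mesh $\delta_t\in\{q,2q,4q,\dots\}$ and a mark $\Theta_t\in\delta_t\mathbb Z^n$, with $\delta_0=q$ and $\Theta_0=0$. Output $\widehat M_t=V_t-\Theta_t$. At step $t$, compute

$$Y_t=(1-b\chi_t)\widehat M_{t-1}+G_t,$$

and let $\delta^*$ be the least mesh that is at least $\epsilon\|Y_t\|/\sqrt n$.

If $\chi_t=1$ or $\delta^*>\delta_{t-1}$, set $\delta_t=\delta^*$. Obtain $\Theta_t$ by rounding each coordinate of $V_t-Y_t$ randomly, without bias, to an adjacent point of $\delta_t\mathbb Z$. Otherwise keep the mesh and the mark, so that $\widehat M_t=Y_t$.

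In both cases $\|V_t-\Theta_t\|\le(1+1/\epsilon)\delta_t\sqrt n$. By comparison of volumes, at most $(C/\epsilon)^n$ marks are possible given $V_t$ and $\delta_t$. The rule stores the index of the mark and the exponent of the mesh. At the next step it decodes them using $V_t=V_{t+1}-G_{t+1}$.

The error $e_s=\widehat M_s-M_s$ satisfies

$$e_s=\beta e_{s-1}+(a-b\chi_s)\widehat M_{s-1}+\text{rounding error}.$$

The last two terms are successively conditionally centered, so $\mathbb Ee_s=0$. Fix $t$, and put $R=\max_{s\le t}\|M_s\|$, $\nu_s=\mathbb E\|e_s\|^2$ and $\Omega_s=n\delta_s^2$.

A rounding has variance at most $\Omega_s/4$. If it occurs with $\chi_s=0$, then $\Omega_s\ge4\Omega_{s-1}$. So in all cases the rounding variance is at most $\Omega_s-(1-\chi_s)\Omega_{s-1}$. Also $\mathbb E(a-b\chi_s)^2=a(b-a)\le a\epsilon$ and $\beta^2+a(b-a)\le\beta$. For $s\le t$ this gives

$$\nu_s\le\beta\nu_{s-1}+a\epsilon R^2+\mathbb E\Omega_s-(1-a/b)\mathbb E\Omega_{s-1}.$$

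Let $\bar\nu$ and $\bar\Omega$ be the maxima of $\nu_s$ and $\mathbb E\Omega_s$ over $s\le t$. Both are finite. Iteration and summation by parts give

$$\bar\nu\le\epsilon R^2+(1+1/b)\bar\Omega\le\epsilon R^2+2\bar\Omega/\epsilon.\tag{D.1}$$

It remains to bound $\bar\Omega$. If $\delta_s>q$, let $u\le s$ be the last rounding time. Then $\sqrt{\Omega_s}\le2\epsilon\|Y_u\|$, and

$$\|Y_u\|\le\sqrt{\Omega_s}+\|\widehat M_s\|+\|V_s-V_u\|.$$

The identity $V_s-V_u=M_s-M_u+a\sum_{j=u}^{s-1}M_j$ bounds the last norm by $(2+a(s-u))R$.

The lag $s-u$ is at most the number of consecutive zeros of $\chi$ ending at $s$. That number is at least $k$ with probability at most $(1-a)^k$. Hence $(2+a(s-u))^2$ contributes at most $10$ in expectation. Since $\mathbb E\|\widehat M_s\|^2\le\bar\nu+R^2$,

$$\bar\Omega\le nq^2+32\epsilon^2(\bar\nu+11R^2).$$

Substitute this in (D.1) and use $64\epsilon\le1/2$ to obtain (7). □

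*Proof of Corollary 6.* Anonymous (2027, Lemma E.1) proves the following. If $S$ has positive singular triples $(u_j,v_j,s_j)$, then for every $E$ and every isometric polar completion,

$$\mathcal D(S,\mathrm{polar}(S+E))\le\sum_j\min\Big\{2s_j,\frac{\|Ev_j\|^2+\|E^\top u_j\|^2}{s_j}\Big\}.$$

Apply this with $E=E_t+E'$, where $E'=\beta e_{t-1}/w_t$. Move the expectation inside each minimum by concavity.

The matrix $E'$ is centered given the inputs. The $j$th numerator therefore increases by $x_j=\mathbb E\|E'v_j\|^2+\mathbb E\|E'^\top u_j\|^2$, and $\sum_jx_j\le2\mathbb E\|E'\|^2$. The $j$th term increases by at most $\min\{2s_j,x_j/s_j\}\le\sqrt{2x_j}$. The total increase is at most $2(r\,\mathbb E\|E'\|^2)^{1/2}$.

Apply (7) conditionally on the inputs. Its last term is $4\epsilon n\sigma^2\le4\epsilon\,\mathbb E\|M_1\|^2$, which proves (8). □

*Proof of (9).* Under pure noise, $M_t$ has the law of $\sqrt k\,Z$ for some $k\le\tau$ and a standard Gaussian $m\times r$ matrix $Z$. We have $\mathbb E\operatorname{tr}(Z^\top Z)=mr$ and $\mathbb E\operatorname{tr}[(Z^\top Z)^2]=mr(m+r+1)$. Hölder's inequality gives $(\mathbb E\|Z\|_*)^2\ge(mr)^2/(m+r+1)$.

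Let $X_t=\mathbb E[M_t\mid U_t,\omega]$. Since $P_t$ is a contraction determined by the state and the seed,

$$\mathbb E\langle M_t,P_t\rangle=\mathbb E\langle X_t,P_t\rangle\le(r\,\mathbb E\|X_t\|^2)^{1/2}.$$

Thus $\mathbb E\|X_t\|^2\ge\rho nk$ with $\rho$ as in (9), and $\mathbb E\|M_t-X_t\|^2\le(1-\rho)n\tau$. □
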